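# Tight Limits of Divide and Conquer for Partitioning Rectangles by Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract**—A resource is spread over a rectangle with a positive, piecewise constant density. We want $n$ sub-rectangles that hold prescribed quotas of it and have minimum total perimeter. Mohammadi and Behroozi report a divide and conquer algorithm with factor 1.203 for uniform density and propose extending it to quotas. We determine, up to constant factors, how far such an extension can go. Let $\Delta$ be the ratio of the largest quota to the smallest, and allow each quota to be exceeded by a factor $K\ge1$. The best worst-case factor attainable by recursive straight cuts, in any directions, is $\Theta(1+\min\{\sqrt n/K,\sqrt{\Delta/K}\})$. For general partitions into rectangles, a factor $n^{1/2-\varepsilon}$ is NP-hard to achieve, even with two distinct quotas and any constant $K$. In contrast, equal quotas can be met exactly within a factor 4, in polynomial time on a real RAM.

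**Index Terms**—Rectangle Partitioning; Resource Allocation; Load Balancing; Guillotine Cuts; Hardness of Approximation

## 1 Introduction

Dividing a rectangle into compact pieces of prescribed sizes is a basic step in parallel matrix multiplication [2] and treemap visualization [3]. There the size of a piece is its area. In territory design and in the load balancing of simulations [4], [5], it is an amount of demand or work, which is seldom spread evenly. Mohammadi and Behroozi [1] end their paper on prescribed areas by suggesting that their algorithm be adapted to such resource quotas. We ask how much of a constant-factor guarantee can survive this change.

Several neighboring problems have been studied. Berger and Bokhari [4] bisect a nonuniform workload recursively, and Simon and Teng [6] analyze recursive bisection on graphs. Saule et al. [5] partition a load matrix into rectangles to minimize the largest load. In the minimum-length rectangular partition problem [7], [8], the cuts must pass through given points, and there are no quotas. We know of no earlier tight bounds for the total perimeter under quotas.

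Our input is a rectangle $R$, a positive density $f$ that is constant on each of finitely many rectangles tiling $R$, and positive quotas $q_1,\dots,q_n$. All rectangles are axis-parallel. The *mass* of a set $S$ is $\mu(S)=\int_S f$, and the quotas sum to $M=\mu(R)$. As in [1], $\operatorname{Perim}$ is width plus height; for other convex sets it is half the boundary length. Let $\mathrm{OPT}$ be the least total perimeter of a partition of $R$ into rectangles of masses $q_1,\dots,q_n$.

A partition is *$K$-feasible* if its pieces are assigned to different indices $i$, each with mass at most $Kq_i$. Quotas may be left unused. For $K=1$ every quota must be met exactly, and we call the partition *exact*. The *ratio* of a partition is its total perimeter divided by $\mathrm{OPT}$. We write

$$\Delta=\frac{\max q_i}{\min q_i},\qquad \Gamma=\frac{\max f}{\min f},\qquad \Phi=1+\min\Big\{\frac{\sqrt n}{K},\sqrt{\frac{\Delta}{K}}\Big\},$$

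and call $\Delta$ the *spread* and $\Gamma$ the *contrast*. The problem of [1] is the case $\Gamma=1$.

A *divide and conquer partition* is obtained by repeatedly cutting one region in two along a straight line. Any direction is allowed, so this includes the angular cuts mentioned in [1]. If all cuts are axis-parallel, it is a *guillotine partition*.

The case $\Gamma=1$ is already NP-hard [2]. For the analogous problem on graphs, exactly equal parts admit no finite approximation factor unless P = NP [9], while constant overload permits logarithmic factors even for unequal parts [10], [11]. We show that rectangles behave in the opposite way. Exactly equal quotas admit a factor 4, and unequal quotas remain hard within $n^{1/2-\varepsilon}$ under any constant overload. The worst-case loss of divide and conquer is $\Theta(\Phi)$. For exact partitions it is $\Theta(\sqrt\Gamma)$ in terms of the contrast, and the algorithm of [1] attains this order.

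## 2 Algorithm

For uniform density, Nagamochi and Abe [12] obtained a factor 1.25 by divide and conquer, and Fügenschuh et al. [13] obtained $2/\sqrt3$ for slowly decreasing areas. The algorithm of [1], with reported factor 1.203, merges the two smallest entries of the list, as in Huffman coding [14], until two bundles remain. It then cuts across the longer side and recurses on each bundle. We call it **BundleDC** when the entries are quotas and each cut is placed by mass. Our proofs do not use the 1.203 bound and do not improve it.

Our algorithm, **GuidedDC**, looks at the density first. It computes a short guillotine partition, the *guide*, whose cells have small mass. It then replaces each cut of the guide by at most two cuts that respect the quotas. The parameter $U$ is always the largest quota of the original instance.

```
Algorithm 1: GuidedDC(R, L, U)
Input:  rectangle R, list L of quotas with sum μ(R), bound U
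Output: a guillotine partition whose masses are the entries of L

Function main
  Form a grid from ⌈5M/U⌉ vertical strips of equal mass
    and ⌈5M/U⌉ horizontal strips of equal mass.
  Let the guide be a shortest guillotine partition on this grid
    in which every cell has mass at most 9U/5.
  return Partition(R, L, root of the guide)

Procedure Partition(Q, Λ, v)
  if Λ is empty then return nothing
  if v is a leaf then return the partition of Q from Lemma 1
  Let m be the mass of Q on the first side of the cut at v.
  Let Λ1 be the longest prefix of Λ with sum at most m.
  Let Λ2 be the longest suffix of Λ with sum at most μ(Q) − m.
  Cut Q, parallel to the cut at v, into Q1, Q0, Q2 in this order,
    with μ(Q1) = sum(Λ1) and μ(Q2) = sum(Λ2). Omit empty parts.
  return Partition(Q1, Λ1, first child of v) ∪ {Q0}
         ∪ Partition(Q2, Λ2, second child of v)
```

The guide is found by the usual dynamic program for guillotine partitions [7]. A grid rectangle of mass at most $9U/5$ costs zero, and for any other we try every first cut. Since $M/U\le n$, there are $O(n^4)$ grid rectangles with $O(n)$ cuts each. The algorithm thus takes $O(n^5)$ steps, where computing a mass or placing a cut counts as one step. On a real RAM, each step takes time polynomial in the description of $f$.

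### 2.1 Using the Allowed Overload

For $K<2$ we return the better of GuidedDC and the partition of $R$ from Lemma 1.

For $K\ge2$, sort the quotas so that $q_1\ge\dots\ge q_n$, and let $k$ be the least index with $K(q_1+\dots+q_k)\ge M$. If $k=1$, return $R$. Otherwise set $\lambda=M/(q_1+\dots+q_k)\le K$ and run GuidedDC on $\lambda q_1,\dots,\lambda q_k$ with $U=q_1$.

### 2.2 Analysis of Divide and Conquer with Quotas

We first show that the guide is short. We then construct the hard instances, bound the two algorithms, and compare the results.

#### 2.2.1 Critical Characteristics

Let $\operatorname{len}(\mathcal P)$ be the total length of the interior edges of a partition $\mathcal P$. Its total perimeter is $\operatorname{Perim}(R)+\operatorname{len}(\mathcal P)$. Put $\ell^*=\mathrm{OPT}-\operatorname{Perim}(R)$. The first lemma is the familiar column layout [2], [5].

**Lemma 1.** *If $k$ quotas sum to the mass of a rectangle $Q$, then $Q$ has a guillotine partition with these masses and total perimeter at most $\lceil\sqrt k\rceil\operatorname{Perim}(Q)$.*

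*Proof.* Let $s=\lceil\sqrt k\rceil$. Form at most $s$ groups of at most $s$ quotas. Give each group a column of the right mass, and cut each column horizontally. The heights sum to at most $s$ times the height of $Q$, and the widths to at most $s$ times its width. ∎

The next lemma is due to Du, Pan and Shing [7]; see also [8]. We recall the standard charging proof.

**Lemma 2.** *Every partition $\mathcal P$ of $R$ into rectangles has a guillotine refinement of length at most $2\operatorname{len}(\mathcal P)$.*

*Proof.* Call the current region a window, and its intersections with the pieces fragments. While a window has at least two fragments, apply the first rule that fits.

(a) If a fragment has the full width of the window, cut along one of its interior horizontal sides. This adds no length.

(b) If a fragment has at least half the height of the window, extend one of its interior vertical sides to a full cut. Charge the added length to that side.

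(c) Otherwise, cut horizontally at mid-height. A crossed fragment touches neither the top nor the bottom of the window. Charge half its width to each of its horizontal sides.

Under each rule, fewer of the lines supporting edges of $\mathcal P$ cross either new window than crossed the old one. Hence the process ends.

A side charged in (b) pays at most its length. It then lies on window boundaries and is never charged again. After a fragment is crossed in (c), all its later parts touch the top or bottom of their windows, so they are never crossed horizontally again. Each horizontal edge therefore pays at most half its length from each side. The added length is at most $\operatorname{len}(\mathcal P)$. ∎

**Lemma 3.** *The guide has length at most $2\ell^*$.*

*Proof.* Refine an optimal partition by Lemma 2. The result has length at most $2\ell^*$ and cells of mass at most $U$.

Between each two consecutive grid coordinates choose a uniformly random threshold. Round a coordinate up to the grid if it exceeds the threshold of its interval, and down otherwise. This map is monotone and preserves every coordinate in expectation. After discarding degenerate rectangles, we obtain a guillotine partition on the grid with expected length at most $2\ell^*$.

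Each rounded cell lies in the union of the original cell and four grid strips, so its mass is at most $U+4U/5$. Some outcome is therefore a candidate for the guide and has length at most $2\ell^*$. ∎

#### 2.2.2 Lower Bound

Our instances contain red regions that only large quotas can cover cheaply, and blue obstacles too massive for those quotas. Covering one color while avoiding another is a known source of hardness [15]. Here the density makes a single uncovered red cell dominate the entire cost.

**Definition 4.** A *board* of type $(a,r,w)$ is a $G\times G$ array of unit cells colored red, white or blue, with exactly $ar\geq1$ red cells and $a(r+w)\le G^2$. A *cover* is a set of $a$ non-overlapping rectangles, each consisting of $r$ red and $w$ white cells.

Given $K\ge1$ and an integer $T\ge1$, a board yields two instances. In the *two-quota version* put $\omega=1$. In the *low-contrast version* put $\omega=T/(2KG^2)$. Let

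$$q^*=rT+w\omega,\qquad B=\lfloor Kq^*\rfloor+1 .$$

Red cells have density $T$ and white cells have density $\omega$. In a blue cell, the bottom strip of height $1/B$ has mass $B$ and the rest has mass $\omega$, each spread uniformly. The quotas are:

- $a$ *heavy* quotas of size $q^*$;
- $G^2-a(r+w)$ *filler* quotas of size $\omega$;
- $B$ quotas of size 1 for each blue cell.

They sum to the total mass. Since $q^*\le G^2T$ and $B\le 2KG^2T$, we have

$$\Delta\le G^2T,\quad n\le 3KG^4T\qquad\text{(two-quota version)},\tag{1}$$

$$\Gamma=B^2/\omega\le 8K^3G^6T\qquad\text{(low-contrast version)}.\tag{2}$$

**Lemma 5.** *The following hold in both versions.*

*(i) If the board has a cover, then $\mathrm{OPT}\le4G^2$.*

*(ii) In a $K$-feasible partition, no heavy piece contains an entire blue cell.*

*(iii) If the heavy pieces of a $K$-feasible partition into convex sets miss red area at least 1, then its total perimeter is at least $\frac12\sqrt{T/K}$.*

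*Proof.* (i) Give the heavy quotas to the cover. Give a filler quota to every other white cell and to the upper part of every blue cell. Cut each blue strip into $B$ squares of side $1/B$. Each cell contributes at most 4 to the total perimeter.

(ii) A blue cell has mass greater than $Kq^*$.

(iii) In the low-contrast version the filler pieces cover red area at most $G^2K\omega/T=1/2$. So in both versions, pieces of quota 1 cover red area at least $1/2$. If such a piece covers red area $\alpha$, then $\alpha\le K/T$. By the isoperimetric inequality its perimeter is at least $\sqrt\alpha\ge\alpha\sqrt{T/K}$. Summing over these pieces gives the claim. ∎

The quotient of the bounds in (iii) and (i) is

$$\gamma=\frac{\sqrt{T/K}}{8G^2}.\tag{3}$$

The first board is built on the classical pinwheel.

**Lemma 6.** *There is a fixed board with a cover such that, for all $T$ and $K$ and in both versions, every $K$-feasible divide and conquer partition has ratio at least $\gamma$.*

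*Proof.* Let $G=3z$ for a large integer constant $z$. Let $P_1=[0,2z]\times[0,z]$, and let $P_2,P_3,P_4$ be its successive images under the rotation $(x,y)\mapsto(3z-y,x)$. Color blue the central square and the outermost ring of cells of each $P_i$. Call the rest of $P_i$ a room. Put a red $24\times24$ block in each of the two upper corners of the first room, and rotate these blocks into the other rooms. All remaining cells are white. The four rooms form a cover.

By Lemma 5, it suffices to show that the four heavy pieces miss red area at least 1. Suppose they do not. Then each red block meets some heavy piece in a convex set of area greater than $575/4$ and boundary length at most 96. The inradius of a planar convex set is at least its area divided by its boundary length. Since $575/384>\sqrt2$, each block contains a disk of radius $\sqrt2$ that lies in a heavy piece.

No heavy piece contains such disks from two rooms. Otherwise the segment between their centers would meet a blue cell. By convexity the piece would contain the disk of radius $\sqrt2$ about the meeting point, and hence the whole cell, contrary to Lemma 5(ii).

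There are four rooms and at most four heavy pieces. So the two disks of room $i$ lie in a single heavy piece $C_i$, and the $C_i$ are distinct. Call the centers $u_i$ and $v_i$. After division by $z$, they are within $O(1/z)$ of the following points.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $u_i$ | $(0,1)$ | $(2,0)$ | $(3,2)$ | $(1,3)$ |
| $v_i$ | $(2,1)$ | $(2,2)$ | $(1,2)$ | $(1,1)$ |

For these points, with indices modulo 4, $v_{i-1}$ is interior to the triangle $u_iu_{i+1}v_{i+1}$, and the segments $v_1v_3$ and $v_2v_4$ cross. Both properties are stable under small perturbations. Fix $z$ so large that they hold for the actual centers.

Consider the first cut that separates some of the $C_i$ from the others. Each $C_i$ lies on one side of its line, with $u_i$ and $v_i$ strictly on that side. If $C_i$ and $C_{i+1}$ are on the same side, the triangle property puts $C_{i-1}$ there too, and applying it again puts all four there. So the sides alternate. Then the line separates $v_1v_3$ from $v_2v_4$, a contradiction. ∎

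The second board encodes a tiling problem. A *bar* is a set of three consecutive cells in a row or column. Beauquier et al. [16] proved that it is NP-complete to decide whether a finite set $F$ of grid cells can be tiled by bars. By deleting repeated empty rows and columns, we may assume that $F\subseteq\{1,\dots,g\}^2$ with $g=O(|F|)$. We may also assume that $|F|=3a$ for an integer $a\ge1$.

**Lemma 7.** *From $F$ one can construct in polynomial time a board with $G=2(g+1)^2$ and the following properties. If $F$ can be tiled, then $\mathrm{OPT}\le4G^2$. Otherwise, every $K$-feasible partition into rectangles has total perimeter at least $\frac12\sqrt{T/K}$.*

*Proof.* Let $p=g+1$, and index the cells of the board by $\{0,\dots,G-1\}^2$. For each $(i,j)\in F$, color red the cell

$$\big(2(pi+j),\;2(pj+i)\big).$$

The *box* of a bar contained in $F$ is the bounding rectangle of its three red cells. A non-red cell is white if it lies in some box, and blue otherwise. The box of the horizontal bar $\{k,k+1,k+2\}\times\{j\}$ consists of the cells $(x,y)$ with

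$$2(pk+j)\le x\le2(pk+2p+j),\qquad 2(pj+k)\le y\le2(pj+k+2).\tag{4}$$

Vertical bars are symmetric.

The map $(x,y)\mapsto(\lfloor x/(2p)\rfloor,\lfloor y/(2p)\rfloor)$ sends each red cell to its element of $F$ and each box onto its bar. Hence disjoint bars have disjoint boxes, and each box has $r=3$ red cells and $w=5(4p+1)-3$ white cells. Also $a(r+w)\le 3a(2p)^2\le G^2$. A tiling of $F$ therefore gives a cover, and Lemma 5(i) proves the first claim.

Neither coordinate of a red cell is divisible by $2p$. The same holds for $y$ in a horizontal box and for $x$ in a vertical box. In particular, a cell with both coordinates divisible by $2p$ is blue.

Let $Q$ be a heavy rectangle, and let $S\subseteq F$ correspond to the red cells that $Q$ overlaps in positive area. We claim that if $|S|\ge2$, then $S$ lies in a bar of $F$. Note that $Q$ contains every cell whose two coordinates are strictly between those of two cells it overlaps.

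Suppose $(i,j),(i',j')\in S$ with $i\ne i'$ and $j\ne j'$. Then $Q$ contains the blue cell $(2p\max\{i,i'\},\,2p\max\{j,j'\})$, contrary to Lemma 5(ii). So $S$ lies in one row or one column.

By symmetry, suppose $S$ lies in row $j$, with extreme elements $(i,j)$ and $(i',j)$, where $i<i'$. Then $Q$ contains the cell

$$\big(2p(i+1),\;2(pj+i')-1\big).$$

This cell is not blue and its first coordinate is divisible by $2p$, so it lies in a horizontal box. Its second coordinate shows that the bar is in row $j$. By (4), we have $2(pk+j)\le2p(i+1)$ and $2i'-1\le2(k+2)$. Thus $k\le i$ and $i'\le k+2$, which proves the claim.

If the heavy rectangles overlap all $3a$ red cells, their sets $S$ must be $a$ disjoint bars, so $F$ can be tiled. Otherwise they miss an entire red cell, and Lemma 5(iii) applies. ∎

#### 2.2.3 Upper Bound

**Lemma 8.** *If GuidedDC is run on a list with smallest entry $q$, it realizes the listed masses and has ratio at most $4s$, where*

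$$s=\max\Big\{1,\Big\lceil\sqrt{\lfloor 9U/(5q)\rfloor}\Big\rceil\Big\}\le 1+\sqrt{9U/(5q)}.$$

*Proof.* The prefix $\Lambda_1$ and suffix $\Lambda_2$ are disjoint, since their sums total at most $\mu(Q)$. If an entry follows $\Lambda_1$, adding it raises the sum above $m$, so all later entries belong to $\Lambda_2$. Thus $Q_0$ is empty or has exactly the mass of the one remaining entry.

Since $f>0$, the rectangles $Q_1$ and $Q_2$ lie on the first and second sides of the cut at $v$. By induction, every call has $Q$ inside the region of $v$. Each cut of the guide therefore produces at most two cuts, neither longer than itself. By Lemma 3, the total perimeter before Lemma 1 is applied is at most $\operatorname{Perim}(R)+4\ell^*\le4\,\mathrm{OPT}$.

A rectangle that reaches a leaf has mass at most $9U/5$, so it carries at most $\lfloor9U/(5q)\rfloor$ entries. Lemma 1 multiplies its perimeter by at most $s$. ∎

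For the original list with $\Delta<10/9$, we get $s=1$ and ratio at most 4. In general, the procedure of Section 2.1 has ratio at most $12\Phi$, by the following two cases.

**Case I ($K<2$).** Lemmas 1 and 8 give the ratios $1+\sqrt n\le1+2\sqrt n/K$ and $4(1+2\sqrt{\Delta/K})$. The smaller is at most $12\Phi$.

**Case II ($K\ge2$).** If $k=1$, the ratio is at most 1. Otherwise $q_1+\dots+q_{k-1}<M/K$. This gives $U<M/K$ and $q_1+\dots+q_k<2M/K$, so $\lambda>K/2$. It also gives $nq_k\ge q_k+\dots+q_n>M/2$. Therefore

$$\frac{U}{\lambda q_k}\le\min\Big\{\frac{4n}{K^2},\frac{2\Delta}{K}\Big\},$$

and $s\le3\Phi$.

**Lemma 9.** *BundleDC has ratio at most $1+2\sqrt\Gamma$.*

*Proof.* Scale the masses so that $\min f=1$. The cut in a rectangle of mass $m$ has the length of its shorter side, which is at most $\sqrt m$. We show by induction that all cuts inside this rectangle total at most $4\sum\sqrt{q_i}-3\sqrt m$, where the sum is over its quotas. For a single quota the total is zero, so the bound holds even with $4\sqrt m$ subtracted.

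Let the two bundles have masses $m_1\ge m_2$. If the larger is a single quota, the induction step follows from $4\sqrt{m_1}+3\sqrt{m_2}\ge4\sqrt m$, which is checked by squaring.

Otherwise the larger bundle was formed from the two smallest entries at a time when part of the other bundle was also on the list. Hence $m_1\le2m_2$, and the step follows from

$$3\sqrt{m_1}+3\sqrt{m_2}\ge3\big(\sqrt{2/3}+\sqrt{1/3}\big)\sqrt m>4\sqrt m .$$

Finally, a rectangle of mass $q_i$ has area at least $q_i/\Gamma$, so $\mathrm{OPT}\ge2\sum\sqrt{q_i/\Gamma}$. The cuts thus total at most $2\sqrt\Gamma\,\mathrm{OPT}$, and $\operatorname{Perim}(R)\le\mathrm{OPT}$. ∎

#### 2.2.4 Analysis of the Approximation Factor

It remains to choose the parameters of the hard instances and to examine the two algorithms of [1].

**Case 1: any divide and conquer algorithm.** Use the board of Lemma 6, for which $G$ is an absolute constant. Given bounds $n$ and $\Delta$, take the two-quota version with

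$$T=\big\lfloor\min\{\Delta/G^2,\;n/(3KG^4)\}\big\rfloor .$$

If $T\ge1$, the instance respects both bounds by (1), and $\gamma=\Omega(\Phi-1)$ by (3). If $T=0$, then $\Phi=O(1)$. A uniform instance with one quota always forces ratio 1. Together these give the lower bound $\Omega(\Phi)$.

Given a bound $\Gamma$, take the low-contrast version with $T=\lfloor\Gamma/(8K^3G^6)\rfloor$. The same argument with (2) gives $\Omega(\sqrt\Gamma/K^2)$.

**Case 2: any polynomial-time algorithm with rectangular pieces.** Fix an integer $K_0\ge1$, a rational $\kappa\ge0$, and $\varepsilon>0$ with $\kappa+\varepsilon\le1/2$. Fix an integer $t\ge8/\varepsilon$ such that $t\kappa$ is an integer. Use the board of Lemma 7, enlarging $g$ so that $G\ge8K_0$. Take the two-quota version with

$$N=G^t,\qquad K=K_0N^\kappa,\qquad T=N^{1-\kappa}/G^5 .$$

The instance has rational data and polynomial size. By (1) we have $n\le N$, so every $K_0n^\kappa$-feasible partition is $K$-feasible. Moreover,

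$$\gamma=\frac{N^{1/2-\kappa}}{8\sqrt{K_0}\,G^{9/2}}\ge\frac{N^{1/2-\kappa}}{G^{11/2}}>N^{1/2-\kappa-\varepsilon}\ge n^{1/2-\kappa-\varepsilon}.$$

By Lemma 7, an algorithm with ratio $n^{1/2-\kappa-\varepsilon}$ would decide whether $F$ can be tiled.

For the other two parameters, take $K=K_0$ and $T=G^t$. Then $\gamma\ge G^{t/2-3}$, while the bounds on $\Delta$ in (1) and on $\Gamma$ in (2) are at most $G^{t+9}$. Since $t/2-3>(t+9)(1/2-\varepsilon)$, a ratio of $\Delta^{1/2-\varepsilon}$ or $\Gamma^{1/2-\varepsilon}$ would also decide the tiling problem.

**Case 3: BundleDC with equal quotas.** Every split has $m_1\le2m_2$, so the recursion has depth $O(\log n)$. A rectangle that is cut holds more than one quota, so the optimal partition divides it. Either one of the resulting parts spans its full width, or every horizontal line through it meets an interior edge. In both cases the optimal edges in its interior total at least its shorter side. The cuts at one depth therefore total at most $\ell^*$, and the ratio is $O(\log n)$.

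For a matching example, take the unit square and $n=2^k$ unit quotas. Let $f=1/2$ outside $[0,1/n]^2$, and spread the remaining mass uniformly inside this corner. All splits are even, so the rectangle containing $(1,1)$ is cut $k$ times. Each time it keeps mass at least 1, so it still overlaps the dense corner. Hence each of these cuts has length at least $1-1/n$.

Alternatively, cut off one unit of mass on the right. What remains is a strip of width less than $1/n$, which we cut horizontally. This shows that $\mathrm{OPT}\le4$, so the ratio of BundleDC is at least $(k+1)/4$.

**Case 4: the faster heuristic of [1].** Algorithm 2 of [1] merges all entries below the mean at once, provided there are at least two. Take a square with $f=1$ and quotas $q_i=1+n^{-i}$. Every sublist $q_i,\dots,q_n$ with at least three entries has mean greater than $1+n^{-i}/n=q_{i+1}$. So each cut removes only the largest quota.

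The remainder always keeps at least a third of the area, so its aspect ratio stays at most 3. The cut made with $m$ quotas left thus has length at least $\sqrt{m/3}$, for a total of $\Omega(n^{3/2})$. Lemma 1 gives $\mathrm{OPT}=O(n)$, so the ratio is $\Omega(\sqrt n)$.

We collect these bounds in one statement.

**Theorem 10.**

*(i) For every instance and every $K\ge1$, a $K$-feasible guillotine partition of ratio at most $12\Phi$ can be computed in polynomial time on a real RAM. If $\Delta<10/9$, and in particular for equal quotas, GuidedDC returns an exact partition of ratio at most 4.*

*(ii) There is an absolute constant $c>0$ with the following properties. For all $n,\Delta,K\ge1$, some instance with at most $n$ quotas, at most two distinct quota values and spread at most $\Delta$ forces every $K$-feasible divide and conquer partition to have ratio at least $c\,\Phi$. For all $\Gamma,K\ge1$, some instance of contrast at most $\Gamma$ forces every such partition to have ratio at least $c\sqrt\Gamma/K^2$.*

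*(iii) Fix an integer $K_0\ge1$, a rational $\kappa\ge0$, and $\varepsilon>0$ with $\kappa+\varepsilon\le1/2$. It is NP-hard to find a $K_0n^\kappa$-feasible partition into rectangles with ratio at most $n^{1/2-\kappa-\varepsilon}$, even with two distinct quota values. When $\Delta$ and $\Gamma$ may grow with the input, it is also NP-hard to find a $K_0$-feasible partition into rectangles with ratio at most $\Delta^{1/2-\varepsilon}$, or with ratio at most $\Gamma^{1/2-\varepsilon}$.*

*(iv) BundleDC has ratio at most $1+2\sqrt\Gamma$. On instances with at most $n$ equal quotas, its worst-case ratio is $\Theta(\log n)$. The faster heuristic of [1] has worst-case ratio $\Omega(\sqrt n)$ even for uniform density.*

## 3 Conclusion

The constant-factor guarantee of [1] extends to resource quotas when the contrast is bounded. With a different algorithm, it also extends when the spread is bounded. For exact divide and conquer partitions, the loss grows as the square root of either parameter, and this order cannot be improved. Without such bounds, and under any constant overload, no divide and conquer method improves on the worst-case $O(\sqrt n)$ ratio of the plain column layout by more than a constant factor.

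We do not know whether equal quotas admit an approximation scheme. Our NP-hardness proof needs rectangular pieces and growing $\Delta$. It leaves open the case of convex pieces, and whether non-guillotine algorithms can beat the order $\sqrt\Delta$ when $\Delta$ is fixed.
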